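\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm,algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Rate}{\mathcal{R}}
\newcommand{\Tl}{\mathcal{T}_\lambda}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Exactly Safe Contextual Control with World Models:\\ Minimax Rates at Every Confidence Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Planner must choose $m$-dimensional actions from an unknown feasible set that depends on a $d$-dimensional context and is visible only through feasible samples. Li's contextual safety bound controls the distance to this set by a term of order $n^{-1/(m+d+4)}$, where $n$ is the sample count, plus a residual that does not decrease with $n$. It requires a locally log-concave learned density, a warm start and slow drift. We remove these requirements by replacing the log-density barrier with an envelope of the same kernel estimate. The resulting controller is feasible at every step for every realization of the samples. For arbitrary adaptive contexts and Lipschitz costs, its average excess cost over the true constrained optimum is $\tilde O(n^{-2/(m+d+4)})$. We then determine, up to logarithmic factors, the minimax excess cost for every permitted failure probability $\delta\in[0,1/16]$ and every per-step sample budget. With one sample per step it is $n^{-2/q}\min\{n,\ln(1/\delta)\}^{2/(q(q+1))}$, where $q=m+d+3$. Thus certain safety costs as much as one additional context dimension.
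\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} Planner that relies on a black-box world model may learn about its constraints only by being shown actions that satisfy them. Li~\cite{li2026} formalized this situation as \emph{safety-critical contextual control}. At time $t$ a Simulator draws samples from a feasible set $\M_t\subset\R^m$, stores them with a context $\xi_t\in\R^d$, and fits a Gaussian kernel density estimate (KDE) $\hat p_t$. The Planner runs Penalized Predictive Control (PPC)~\cite{li2021} on $c(u)-\beta_t\ln\hat p_t(u\mid\xi_t)$. The main result of that paper~\cite[Theorem~4]{li2026} is
\begin{equation}\label{eq:li}
\dist(u_t,\M_t)\le\frac{\sqrt{\epsilon_t}+\alpha}{c_\partial}+\frac{G_c}{\beta_t\kappa(\xi_t)} .
\end{equation}
Here $\sqrt{\epsilon_t}\asymp N_t^{-1/(m+d+4)}$ after $N_t$ samples, $\alpha>\sqrt{\epsilon_t}$ is a density threshold, $c_\partial$ is the boundary slope of the density, $G_c$ bounds the cost gradient, and $\kappa(\xi_t)$ is the least curvature of $-\ln\hat p_t$. The first term is a bound on the Hausdorff error of the learned set. The theorem assumes a convex learned set on which $\hat p_t$ is strongly log-concave, a convex smooth cost, a large stiffness $\beta_t$, a warm start and slow drift. Its statistical rate is derived for i.i.d.\ samples.

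Making the left side of~\eqref{eq:li} vanish is easy in isolation, since the Planner could play a fresh sample. The proofs in~\cite{li2026} also give $u_t\in\M_t$ once all their hypotheses hold. Neither approach converges to the constrained optimum. The first ignores past data, and the second keeps the action near the mode of the density (Remark~\ref{rem:ppc}). To approach the optimum, a Planner must certify actions close to the boundary from samples taken at \emph{other} contexts, and in closed loop those contexts are far from i.i.d. This leads to the question we study. \textit{How close to the constrained optimum can a Planner operate if the probability that it ever violates a constraint is at most $\delta$, with $\delta=0$ allowed?}

We answer it up to logarithmic factors. Table~\ref{tab:rates} shows the main cases.

\begin{table}[h]
\centering
\caption{Error of the learned feasible set with one sample per step and a density that vanishes linearly at the boundary, as in~\cite{li2026}. Logarithms are omitted. In the last three rows the error also bounds the excess cost.}
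\label{tab:rates}
\begin{tabular}{@{}llll@{}}
\toprule
Result & Contexts & Safety guarantee & Set error\\
\midrule
\cite[Theorem 4]{li2026} & i.i.d.\ data, slow drift & inequality~\eqref{eq:li} & $n^{-1/(m+d+4)}$\\
Theorem~\ref{thm:main}(iii) & i.i.d. & always feasible & $n^{-2/(m+d+3)}$ at interior contexts\\
Theorems~\ref{thm:main}(ii), \ref{thm:lower} & arbitrary & always feasible & $n^{-2/(m+d+4)}$ on average, optimal\\
Theorems~\ref{thm:main}(ii), \ref{thm:lower} & arbitrary & feasible throughout w.p.\ $1-1/n$ & $n^{-2/(m+d+3)}$ on average, optimal\\
\bottomrule
\end{tabular}
\end{table}

\subsubsection{Score-Based Optimization and Planning}
Kharitenko et al.~\cite{kharitenko} optimize over a data manifold using a uniformly accurate score, and obtain approximate feasibility and stationarity. Liu, Sun and Zhang~\cite{liu} give a condition under which planning with a diffusion prior preserves safety, using evaluations of a barrier constraint. Banerjee and Bhattacharyya~\cite{banerjee} sample near a constraint manifold reconstructed from i.i.d.\ points. These works do not address exact feasibility from samples alone under a changing context, and we know of no later sharpening of~\eqref{eq:li}.

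\subsubsection{Support Estimation}
From i.i.d.\ samples with a density bounded below, a smooth domain in $\R^k$ can be estimated at the Hausdorff rate $(\ln n/n)^{2/(k+1)}$. The $r$-convex hull, which deletes all empty balls of a fixed radius and is contained in the domain, attains this rate~\cite{rodriguez}. The rate is minimax up to logarithms~\cite{aamari}. Our certificate for $\delta=0$ is a smoothed form of the empty-ball principle, and the exponent in our i.i.d.\ statement is the one this literature suggests. Carlsson and Carlsson~\cite{carlsson} related Legendre transforms of a Gaussian KDE to alpha shapes, and Tibshirani et al.~\cite{tibshirani} study soft versions of infimal convolutions. Our new rates concern contexts that arrive in an arbitrary order, and the dependence on $\delta$.

\subsubsection{Online Learning with Unknown Constraints}
Accepting only what every consistent hypothesis accepts is the closure rule of learning from positive examples~\cite{helmbold}. Counting the rounds in which past data fail to determine a prediction is the idea of the eluder dimension~\cite{russo}, which Sridharan and Yoo~\cite{sridharan} apply to safe learning with feedback on constraint values. We use both ideas. Our setting needs a one-sided count, for which we also use barycentric spanners~\cite{awerbuch}.

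\textbf{Contributions.} The paper has three parts.

\emph{First}, we construct from the joint KDE an \emph{envelope barrier} that bounds the constraint violation of any action, and we turn it into a test of exact feasibility (Proposition~\ref{prop:valid}). No convexity, log-concavity, warm start or minimum sample size is needed.

\emph{Second}, we show that the actions passing this test cover the feasible set at the rates of Table~\ref{tab:rates} (Theorem~\ref{thm:main}). For $\delta=0$ the right side of~\eqref{eq:li} is replaced by zero, while the exponent of the set error doubles for arbitrary contexts and more than doubles for i.i.d.\ contexts.

\emph{Third}, we prove a matching lower bound for every horizon, sample budget and $\delta\in[0,1/16]$ (Theorem~\ref{thm:lower}). It holds for smooth sampling densities and a fixed linear cost.

\section{Problem Formulation}

\textbf{Notation.} Let $m,d\ge1$, let $\U$ be the closed unit ball of $\R^m$, and let $\Xi=[0,1]^d$. Points of $\R^{m+d}$ are written $x=(u,\xi)$, and $e_j$ is the $j$th coordinate vector. There are $T$ steps with $N$ samples each, and
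\[
N_t=Nt,\qquad n=NT,\qquad \ell=\ln(3n).
\]
We set $z_+^\gamma=z^\gamma$ for $z>0$ and $z_+^\gamma=0$ otherwise, including when $\gamma=0$. Constants $C$ may change between lines and depend only on $m$, $d$ and the parameters $\sigma,a,\gamma$ below.

\subsection{The Unknown Feasible Set}

\begin{assumption}[Smooth Boundary]\label{ass:g}
There are $\sigma\in(0,1]$ and an unknown $g:\R^{m+d}\to\R$, with $\|\nabla g\|\le1$ and $1$-Lipschitz gradient, such that for every $\xi\in\Xi$ the set $\M(\xi)=\{u\in\R^m:g(u,\xi)\ge0\}$ is a nonempty subset of $\U$, and $\|\nabla_ug(u,\xi)\|\ge\sigma$ whenever $|g(u,\xi)|\le\sigma$. The feasible set at time $t$ is $\M_t=\M(\xi_t)$.
\end{assumption}

The unit bounds are a normalization, since $g$ can be rescaled. The sets may be non-convex or disconnected. Smooth dependence on time is covered by appending $t/T$ to the context. We use two immediate consequences. First, $g\le1$ on $\U\times\Xi$. Second, Taylor's inequality gives
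\begin{equation}\label{eq:ascent}
g\Bigl(u+s\frac{\nabla_ug(u,\xi)}{\|\nabla_ug(u,\xi)\|},\,\xi\Bigr)\ge g(u,\xi)+\frac{\sigma s}{2}
\qquad\text{if } |g(u,\xi)|\le\sigma,\ 0\le s\le\sigma .
\end{equation}

\subsection{The Simulator--Planner Interface}

At step $t$ the environment chooses $\xi_t\in\Xi$, possibly as a function of all earlier samples and actions. The Simulator returns $N$ \emph{fresh samples} $U_{t,1},\dots,U_{t,N}\in\M_t$. The Planner is given an arbitrary $G_c$-Lipschitz cost $c_t$ and chooses $u_t$. The pairs $(U_{s,i},\xi_s)$ with $s\le t$ are listed as $X_1,\dots,X_{N_t}$.

\begin{assumption}[Sampling]\label{ass:p}
There are $a>0$ and $\gamma\in[0,1]$ such that, given the past and $\xi_t$, the fresh samples are i.i.d.\ from a law $P_t$ on $\M_t$ with $P_t(du)\ge a\,g(u,\xi_t)_+^\gamma\,du$.
\end{assumption}

The setting of~\eqref{eq:li} corresponds to $\gamma=1$. Its rate $\epsilon_t$ comes from pooling the samples under one density that is $C^2$ in $(u,\xi)$. Its level-set lemma takes $\M_t$ to be the support of $p^*(\cdot\mid\xi_t)$, with a nondegenerate gradient at the boundary~\cite[Definition~2, Lemmas~3 and~4]{li2026}. Extending $p^*(u\mid\xi)$ smoothly to negative values outside its support and rescaling produces $g$. The case $\gamma=0$ covers rejection sampling from a uniform proposal. We need no smoothness of $P_t$.

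\textbf{Problem $\mathcal P_\delta$ (Safe Contextual Control).} A controller is \emph{$\delta$-safe} if $\Pr(u_t\in\M_t\text{ for all }t\le T)\ge1-\delta$ in every environment satisfying Assumptions~\ref{ass:g} and~\ref{ass:p} with the given $\sigma,a,\gamma$. Among such controllers, minimize
\[
\Reg_T=\sum_{t=1}^T\Bigl(c_t(u_t)-\min_{u\in\M_t}c_t(u)\Bigr)_+ .
\]
The comparator is the per-step optimum over the \emph{true} feasible set along the realized contexts. For $\delta\in[0,1/16]$ define
\begin{equation}\label{eq:rate}
\begin{gathered}
q_0=m+1+2\gamma,\qquad q=q_0+d,\qquad \Lambda=\min\{n,\ln(1/\delta)\},\\
\lambda_*=\bigl(\Lambda^{1/(q+1)}/n\bigr)^{2/q},\qquad \Rate=\min\{N^{-2/q_0},\lambda_*\}.
\end{gathered}
\end{equation}
Note that $q_0\ge2$, $q\ge3$, $\Lambda\ge1$ and $\Rate\ge1/n$. When $\delta=0$ we have $\Lambda=n$ and $\lambda_*=n^{-2/(q+1)}$. We will show that the minimax regret is $G_cT\Rate$ up to logarithmic factors.

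\section{Control Synthesis via an Envelope Barrier}

\subsection{Density Estimator}

Fix a bandwidth $h>0$. Let $K_h$ be the Gaussian kernel on $\R^{m+d}$ and let $\hat p_t(x)=N_t^{-1}\sum_iK_h(x-X_i)$ be the joint KDE. For $v\in\R^{m+d}$ put
\[
\Phi_t(x,v)=-h^2\ln\frac{\hat p_t(x-v)}{K_h(v)}=-h^2\ln\Bigl(\frac1{N_t}\sum_ie^{-\psi_i/h^2}\Bigr),
\qquad \psi_i=\ip{v}{X_i-x}+\tfrac12\|X_i-x\|^2 .
\]
At $v=0$ this is an affine function of the log-density barrier $-\ln\hat p_t(x)$. In general,
\begin{equation}\label{eq:softmin}
\min_i\psi_i\le\Phi_t(x,v)\le\min_i\psi_i+h^2\ell .
\end{equation}
We regard a pair $(b,v)$ as a guess for the \emph{true pair} $(-g(x),\nabla g(x))$ and associate with it the quadratics
\[
Q^\pm_{x,b,v}(y)=-b+\ip{v}{y-x}\pm\tfrac12\|y-x\|^2 .
\]
The true pair satisfies $Q^-\le g\le Q^+$. A guess can therefore be rejected with certainty if $Q^+$ is negative at a sample. It can be rejected with some confidence if $Q^-$ predicts many samples in a region that has none. We next quantify the second test.

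\subsection{Empty Regions}

Let $Y=\{\|u\|\le2\}\times\Xi$. Fix a family $\mathcal E$ of at most $(Cn)^{m+d+1}$ sets such that every $x\in Y$, $b\in\R$ and $\|v\|\le1$ have an \emph{associated set} $E\in\mathcal E$ with
\begin{equation}\label{eq:net}
\{y\in Y:Q^+_{x,b,v}(y)<-1/n\}\subseteq E\subseteq\{y\in Y:Q^+_{x,b,v}(y)<0\}.
\end{equation}
For large $|b|$ take $E=\emptyset$ or $E=Y$. Otherwise round the $m+d+1$ bounded coefficients of the affine function $Q^+-\|y\|^2/2$ to get $\tilde Q$ with $|\tilde Q-Q^+|\le1/(2n)$ on $Y$, and take $E=\{y\in Y:\tilde Q(y)<-1/(2n)\}$.

Call $E$ \emph{empty at time $t$} if it contains none of $X_1,\dots,X_{N_t}$. For a function $f$ define
\[
\mu_t(E,f)=aN\sum_{s\le t}\int_{\{u:(u,\xi_s)\in E\}}f(u,\xi_s)_+^\gamma\,du,
\qquad L_\delta=\ln(|\mathcal E|/\delta),\quad L_0=\infty .
\]

\begin{lemma}[Empty Sets Have Little Mass]\label{lem:empty}
For $\delta\in[0,1]$, let $\Omega_\delta$ be the event that $\mu_t(E,g)\le L_\delta$ for every $t\le T$ and every $E\in\mathcal E$ that is empty at time $t$. Then $\Pr(\Omega_\delta)\ge1-\delta$, and $\Omega_0$ always holds.
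\end{lemma}

\begin{proof}
Let $\delta>0$ and fix $E$. Given the past and $\xi_t$, the fresh samples all miss $E$ with probability at most $\exp(\mu_{t-1}(E,g)-\mu_t(E,g))$. Hence $\mathbf 1[E\text{ empty at time }t]\,e^{\mu_t(E,g)}$ is a nonnegative supermartingale starting at $1$. By Ville's maximal inequality it ever exceeds $|\mathcal E|/\delta$ with probability at most $\delta/|\mathcal E|$. A union bound finishes the proof.
\end{proof}

\subsection{Control Law}

\begin{definition}[Envelope Barrier]\label{def:barrier}
A pair $(b,v)$ with $\|v\|\le1$ is \emph{admissible} at $x=(u,\xi_t)$ if
\begin{enumerate}
\item[(A1)] $b\le\Phi_t(x,v)$, and
\item[(A2)] $\mu_t(E,Q^-_{x,b,v})\le L_\delta$ for every $E\in\mathcal E$ that is empty at time $t$.
\end{enumerate}
Let $B_t(u)$ be the supremum of $b$ over admissible pairs, or $-\infty$ if there are none. Put $r_0=\sigma/(2\sqrt m)$. An action $u\in\U$ is \emph{certified} at time $t$ if, for some $r\in(0,r_0]$, all $2m$ \emph{probes} $u\pm re_j$ satisfy $B_t(u\pm re_j)\le r_0r$.
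\end{definition}

For $\delta=0$ condition (A2) is vacuous, and the barrier is simply
\begin{equation}\label{eq:envelope}
B_t(u)=\max_{\|v\|\le1}\Phi_t\bigl((u,\xi_t),v\bigr).
\end{equation}

\begin{proposition}[Validity of the Certificate]\label{prop:valid}
On $\Omega_\delta$, the following hold at every step $t$.
\begin{enumerate}
\item[(i)] Every $u$ satisfies $-g(u,\xi_t)\le B_t(u)$. In particular, $\dist(u,\M_t)\le2B_t(u)_+/\sigma$ whenever $B_t(u)\le\sigma^2/2$.
\item[(ii)] Every certified action lies in $\M_t$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Part (i).} For the true pair, $0\le g(X_i)\le Q^+(X_i)=\psi_i-b$ for all $i$, so~\eqref{eq:softmin} gives (A1). Since $Q^-\le g$, (A2) holds on $\Omega_\delta$. The true pair is thus admissible. The distance bound follows from~\eqref{eq:ascent}.

\emph{Part (ii).} Suppose $u$ is certified with radius $r$ and $g(u,\xi_t)<0$. By (i), $g\ge-r_0r$ at every probe, so $g(u,\xi_t)\ge-r_0r-r\ge-\sigma$. By Assumption~\ref{ass:g}, the derivative of $g$ in one of the directions $\pm e_j$ is at most $-\sigma/\sqrt m=-2r_0$. At the corresponding probe, $g<-2r_0r+r^2/2<-r_0r$, a contradiction.
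\end{proof}

\begin{algorithm}[h]
\caption{Envelope-Barrier Control, Step $t$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\sigma$, $h$, $\delta$, a finite $(1/n)$-net $\mathcal N\subset\U$ of $\U$; also $a,\gamma$ if $\delta>0$.
\STATE Observe $\xi_t$, draw $N$ fresh samples, and update $\hat p_t$.
\STATE Let $\hat\M_t$ consist of the fresh samples and the certified points of $\mathcal N$.
\STATE Apply $u_t\in\arg\min_{u\in\hat\M_t}c_t(u)$.
\end{algorithmic}
\end{algorithm}

\section{Safety and Regret Analysis}

It remains to show that the certificate rejects few feasible actions. Define the \emph{set error} and the \emph{uncertified depth} by
\[
H_t=\sup_{u\in\M_t}\dist(u,\hat\M_t),\qquad
D_t=\sup\{g(u,\xi_t):u\in\M_t\text{ is not certified}\},
\]
with $D_t=0$ if all of $\M_t$ is certified. On $\Omega_\delta$, $H_t$ is the Hausdorff distance between $\hat\M_t$ and $\M_t$. We always have $H_t\le2$, $D_t\le1$ and
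\begin{equation}\label{eq:reduce}
c_t(u_t)-\min_{\M_t}c_t\le G_cH_t,\qquad H_t\le C(D_t+1/n).
\end{equation}
The first inequality is immediate. For the second, put $z=D_t+2/n$. We may assume $z\le\sigma^2/2$, since $H_t\le2$. By~\eqref{eq:ascent}, each $u\in\M_t$ is within $2z/\sigma$ of some $u'$ with $g(u',\xi_t)\ge z$. A net point within $1/n$ of $u'$ has $g>D_t$ and is therefore certified.

We will bound the size of
\[
\Tl=\{t\le T:\lambda<D_t\le2\lambda\}.
\]
Throughout this section we use
\[
\eps_0=1/n+h^2\ell,\qquad A=22/\sigma^3,\qquad \rho_0=\sigma^2/10,
\]
and we call $\lambda\le1$ \emph{resolvable} if $r_0^2\lambda>4\eps_0$.

\subsection{From Uncertified Actions to Sparse Contexts}

The next lemma removes the action variable. If a deep action is uncertified, then few past contexts lie just to one side of $\xi_t$. When $\delta>0$, there is also a limit on how many lie well to the other side.

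\begin{lemma}[Sparse Contexts]\label{lem:geom}
Let $\lambda$ be resolvable and put $\eps=r_0^2\lambda$. On $\Omega_{1/n}$, each $t\in\Tl$ admits $b>\eps$ and $w\in\R^d$ with $\|w\|\le2/\sigma$ such that the following hold, where $\Delta_s=\xi_s-\xi_t$.
\begin{enumerate}
\item[(a)] At most $k_\lambda:=C\ell/(N\lambda^{q_0/2})$ indices $s\le t$ satisfy
\[
\|\Delta_s\|\le\rho_0,\qquad \ip{w}{\Delta_s}+A\|\Delta_s\|^2\le b-\eps/2 .
\]
\item[(b)] If $\sqrt\lambda\le\rho\le\rho_0$, at most $CL_\delta/(N\rho^{q_0})$ indices $s\le t$ satisfy
\[
\|\Delta_s\|\le\rho,\qquad \ip{w}{\Delta_s}\ge b+(3A+1)\rho^2 .
\]
\end{enumerate}
The index $s=t$ is counted in (a), so $k_\lambda\ge1$ whenever $\Tl\neq\emptyset$.
\end{lemma}

\begin{proof}
Take an uncertified $u$ with $\lambda<g(u,\xi_t)\le2\lambda$. The test fails at radius $r=r_0\lambda\le\lambda/2$, so some probe $u'$ has $B_t(u')>\eps$. Thus $x=(u',\xi_t)$ satisfies $0<g(x)\le3\lambda$ and has an admissible pair $(b,v)$ with $b>\eps$. Write $v=(v_u,v_\xi)$ and $Q^\pm=Q^\pm_{x,b,v}$.

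\emph{Step 1: coordinates.} If $g(x)\le\sigma$, let $\nu=\nabla_ug(x)/\|\nabla_ug(x)\|$ and $\zeta=-\nabla_\xi g(x)/\|\nabla_ug(x)\|$. Otherwise let $\nu=e_1$ and $\zeta=0$. In both cases $\|\zeta\|\le1/\sigma$. Put $w=v_\xi+\ip{v_u}{\nu}\zeta$, so that $\|w\|\le2/\sigma$. For $\Delta\in\R^d$, $z\in\nu^\perp\subset\R^m$ and $\tau\in\R$, let
\[
y=x+\bigl(z+(\tau+\ip{\zeta}{\Delta})\nu,\ \Delta\bigr).
\]
For $\Delta=\Delta_s$, the map $(z,\tau)\mapsto y$ is an isometry onto $\R^m\times\{\xi_s\}$. Direct computation gives
\begin{align}
\ip{v}{y-x}&=\ip{w}{\Delta}+\ip{v_u}{z}+\tau\ip{v_u}{\nu},\label{eq:c1}\\
\tfrac12\|y-x\|^2&\le2\|\Delta\|^2/\sigma^2+\|z\|^2+\tau^2,\label{eq:c2}\\
\ip{\nabla g(x)}{y-x}&=\tau\|\nabla_ug(x)\|\qquad\text{if }g(x)\le\sigma.\label{eq:c3}
\end{align}

\emph{Step 2: proof of (a).} By (A1) and~\eqref{eq:softmin}, $Q^++h^2\ell\ge0$ at every sample. So the set $E$ associated with $(x,b-h^2\ell,v)$ is empty at time $t$, and it contains $\{y\in Y:Q^+(y)<-\eps_0\}$.

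Let $s$ be counted in (a). Put $\omega^2=\sigma\eps/44$ and $S=2\|\Delta_s\|^2/\sigma^2+\omega^2$, so $S\le\sigma^2/25$. Consider the half-cylinder
\[
\Delta=\Delta_s,\qquad\|z\|\le\omega,\qquad\ip{v_u}{z}\le0,\qquad 4S/\sigma\le\tau\le4S/\sigma+\omega^2 .
\]
Its $m$-dimensional volume is at least $\omega^{m+1}/C$, and on it $\tau\le5S/\sigma\le\sigma/5$. If $g(x)\le\sigma$, then~\eqref{eq:c2} and~\eqref{eq:c3} give $g(y)\ge\sigma\tau-S-\tau^2\ge S\ge\omega^2$. If $g(x)>\sigma$, then~\eqref{eq:c2} gives $\|y-x\|\le2\sigma/5$, and again $g(y)\ge\omega^2$. In particular $y\in Y$. By~\eqref{eq:c1} and~\eqref{eq:c2},
\[
Q^+(y)\le-b+\ip{w}{\Delta_s}+\tau+S+\tau^2\le-b+\ip{w}{\Delta_s}+11S/\sigma\le-\eps/4<-\eps_0,
\]
where we used $11S/\sigma=A\|\Delta_s\|^2+\eps/4$. The half-cylinder therefore lies in $E$, and $s$ contributes at least $N\omega^{q_0}/C$ to $\mu_t(E,g)$. On $\Omega_{1/n}$ the total is at most $L_{1/n}\le C\ell$.

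\emph{Step 3: proof of (b).} Now $g(x)\le3\rho^2\le\sigma$. Let $Q^+_*$ be the upper quadratic of the true pair at $x$, and let $E_*$ be its associated set. Since $g\le Q^+_*<0$ on $E_*$, this set is empty at time $t$.

Let $s$ be counted in (b). Put $S=6\rho^2/\sigma^2$, so that $S\ge g(x)+2\rho^2/\sigma^2+\rho^2$ and $S>1/n$. Consider
\[
\Delta=\Delta_s,\qquad\|z\|\le\rho,\qquad\ip{v_u}{z}\ge0,\qquad 4S/\sigma\le-\tau\le4S/\sigma+\rho^2 .
\]
Here $|\tau|\le5S/\sigma\le3\sigma/10$, and~\eqref{eq:c2} gives $\|y-x\|<1$, so $y\in Y$. By~\eqref{eq:c1}--\eqref{eq:c3},
\[
Q_*^+(y)\le S-\sigma|\tau|+\tau^2\le-S<-1/n,\qquad
Q^-(y)\ge-b+\ip{w}{\Delta_s}-11S/\sigma\ge\rho^2,
\]
where we used $11S/\sigma=3A\rho^2$. So $s$ contributes at least $N\rho^{q_0}/C$ to $\mu_t(E_*,Q^-)$. By (A2) the total is at most $L_\delta$.
\end{proof}

\subsection{Counting Sparse Contexts}

Property (a) cannot hold too often along any sequence of contexts. The proof is a volume argument in the space of balls of $\R^d$. That space has dimension $d+1$, which accounts for the additional dimension in the rate for $\delta=0$.

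\begin{lemma}[One-Sided Count]\label{lem:count}
Let $y_1,\dots,y_J\in\R^d$ lie in a set of diameter at most $R$, let $\|w_j\|\le R$, and let $\eta\in(0,1]$. Suppose that, for each $j$, at most $k$ indices $i\le j$ satisfy
\begin{equation}\label{eq:onesided}
\ip{w_j}{y_i-y_j}+\|y_i-y_j\|^2\le\eta .
\end{equation}
Then $J\le C_{d,R}\,k\,\eta^{-(d+1)/2}$.
\end{lemma}

\begin{proof}
Put $o_j=y_j-w_j/2$, $f_j=\|w_j\|/2$ and $R_j=(f_j^2+\eta)^{1/2}$. Condition~\eqref{eq:onesided} says that $\|y_i-o_j\|\le R_j$. Let
\[
\mathcal D_j=\{(z,s)\in\R^d\times\R:\ \|z-y_j\|\le s\le R_j-\|z-o_j\|\}.
\]
These are the centers and radii of the closed balls that contain $y_j$ and lie inside the ball of radius $R_j$ about $o_j$.

If $(z,s)\in\mathcal D_i\cap\mathcal D_j$ with $i\le j$, then $\|y_i-o_j\|\le s+\|z-o_j\|\le R_j$. Taking the largest $j$ with $(z,s)\in\mathcal D_j$ shows that every point belongs to at most $k$ of the sets.

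For $r>f_j$, the set $\{z:\|z-y_j\|+\|z-o_j\|\le r\}$ is an ellipsoid with one semi-axis $r/2$ and $d-1$ semi-axes $(r^2-f_j^2)^{1/2}/2$. With $\mathsf v_d$ the volume of the unit ball, the layer-cake formula gives
\[
\mathrm{vol}(\mathcal D_j)=\frac{\mathsf v_d}{2^d}\int_{f_j}^{R_j}r\,(r^2-f_j^2)^{(d-1)/2}\,dr=\frac{\mathsf v_d\,\eta^{(d+1)/2}}{2^d(d+1)} .
\]
(This is the classical volume of a double cone in Minkowski space, and it does not depend on $w_j$.) All the $\mathcal D_j$ lie in a common set whose volume is bounded in terms of $d$ and $R$. Summing the volumes proves the claim.
\end{proof}

To use property (b) we will rescale small cells of $\Xi$, which makes the slopes large. The next lemma shows that this costs only a logarithm, provided each linear form varies little on most earlier points.

\begin{lemma}[Large Slopes]\label{lem:steep}
Let $y_1,\dots,y_J\in\R^d$ lie in a set of diameter at most $1$, let $\|w_j\|\le W$ with $W\ge2$, and let $\eta\in(0,1]$. Suppose that, for each $j$, at most $k$ indices $i\le j$ satisfy~\eqref{eq:onesided}, and that some interval of length $5$ contains $\ip{w_j}{y_i}$ for all but at most $k'$ indices $i\le j$. Then
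\[
J\le C_d\,(\ln W)\bigl(k'+k\,\eta^{-(d+1)/2}\bigr).
\]
\end{lemma}

\begin{proof}
Let $\mathcal V_j=\{e_1,\dots,e_d\}\cup\{w_i:i\ge j\}$, and let $\pi_j$ be the largest absolute determinant of $d$ vectors from $\mathcal V_j$. Then $W^d\ge\pi_1\ge\dots\ge\pi_J\ge1$. Grouping indices by $\lfloor\log_2\pi_j\rfloor$ gives at most $1+d\log_2W$ intervals.

Fix one interval $[j_0,j_1]$, and let $V$ be a matrix with rows in $\mathcal V_{j_1}$ and $|\det V|=\pi_{j_1}$. Since $\pi_{j_0}\le2\pi_{j_1}$, Cramer's rule writes every vector of $\mathcal V_{j_0}$ as $V^\top\alpha$ with $\|\alpha\|_\infty\le2$. This is the barycentric spanner property of~\cite{awerbuch}. In particular $w_j=V^\top\alpha_j$ with $\|\alpha_j\|_\infty\le2$ for $j\in[j_0,j_1]$. Applied to $e_1,\dots,e_d$, it gives $\|y\|\le2d\|Vy\|$ for all $y$.

Each row of $V$ is a coordinate vector or some $w_i$ with $i\ge j_1$. Hence, after discarding at most $dk'$ indices from $[j_0,j_1]$, the points $y_i'=Vy_i$ lie in a cube of side $5$. Moreover,
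\[
\ip{w_j}{y_i-y_j}+\|y_i-y_j\|^2\le\ip{\alpha_j}{y_i'-y_j'}+4d^2\|y_i'-y_j'\|^2 .
\]
So Lemma~\ref{lem:count} applies to the remaining points $y_i'$, with slopes $\alpha_j/(4d^2)$ and level $\eta/(4d^2)$. The interval thus has at most $dk'+C_dk\eta^{-(d+1)/2}$ elements.
\end{proof}

\begin{proposition}[Number of Conservative Steps]\label{prop:count}
Let $\delta\in[0,1/16]$. On $\Omega_{1/n}$, every resolvable $\lambda\ge\lambda_*$ satisfies
\[
|\Tl|\le C\ell^2\,T\,(\lambda_*/\lambda)^{q/2}.
\]
\end{proposition}

\begin{proof}
Put $\eps=r_0^2\lambda$ and $\rho=\Lambda^{1/(q+1)}\sqrt\lambda$. By~\eqref{eq:rate},
\begin{equation}\label{eq:balance}
T(\lambda_*/\lambda)^{q/2}=\frac{\rho}{N\lambda^{(q+1)/2}}=\frac{\Lambda}{N\rho^q},
\qquad \rho\ge(\Lambda/n)^{1/q}.
\end{equation}

\emph{Case 1: $\rho>\rho_0$.} Partition $\Xi$ into at most $C$ cells of diameter at most $\rho_0$. List in time order the contexts $\xi_t$, $t\in\Tl$, that fall in one cell. Since $b-\eps/2\ge\eps/2$, Lemma~\ref{lem:geom}(a) gives the hypothesis of Lemma~\ref{lem:count} with slopes $w/A$, level $\eta=\eps/(2A)$ and $k=k_\lambda$. Hence
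\[
|\Tl|\le Ck_\lambda\lambda^{-(d+1)/2}\le\frac{C\ell}{N\lambda^{(q+1)/2}},
\]
which suffices by~\eqref{eq:balance}.

\emph{Case 2: $\rho\le\rho_0$.} By~\eqref{eq:balance}, $\Lambda<n$. Therefore $\Lambda=\ln(1/\delta)$ and $L_\delta\le C\ell\Lambda$. Also $\rho\ge\sqrt\lambda\ge n^{-1/2}$. Partition $\Xi$ into at most $C\rho^{-d}$ cells of diameter at most $\rho$. Within one cell, use the points $\xi_t/\rho$ for $t\in\Tl$, the slopes $w/(A\rho)$, and the level $\eta=\eps/(2A\rho^2)\le1$. The slopes have norm at most $C\sqrt n$, and Lemma~\ref{lem:geom}(a) gives the first hypothesis of Lemma~\ref{lem:steep} with $k=k_\lambda$.

By both parts of Lemma~\ref{lem:geom}, all but $k'=k_\lambda+C\ell\Lambda/(N\rho^{q_0})$ of the indices $s\le t$ in the cell satisfy
\[
b-\eps/2-A\rho^2<\ip{w}{\Delta_s}<b+(3A+1)\rho^2 .
\]
After division by $A\rho^2$ this interval has length at most $5$, which is the second hypothesis. Summing the bound of Lemma~\ref{lem:steep} over the cells gives
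\[
|\Tl|\le C\ell\rho^{-d}\Bigl(\frac{\ell\Lambda}{N\rho^{q_0}}+k_\lambda(\rho^2/\lambda)^{(d+1)/2}\Bigr)
\le C\ell^2\Bigl(\frac{\Lambda}{N\rho^q}+\frac{\rho}{N\lambda^{(q+1)/2}}\Bigr).
\]
Now apply~\eqref{eq:balance}.
\end{proof}

\subsection{Safety Bound via the Envelope Barrier}

\begin{theorem}[Exact Contextual Safety]\label{thm:main}
Let Assumptions~\ref{ass:g} and~\ref{ass:p} hold, and run Algorithm~\ref{alg} with any $\delta\in[0,1/16]$ and $h>0$.
\begin{enumerate}
\item[(i)] \emph{Safety.} With probability at least $1-\delta$,
\[
\hat\M_t\subseteq\M_t\quad\text{and}\quad\dist(u_t,\M_t)=0\qquad\text{for all }t\le T .
\]
For $\delta=0$ this holds for every sequence of contexts and feasible samples.
\item[(ii)] \emph{Arbitrary contexts.} With probability at least $1-1/n$,
\[
\Reg_T\le G_c\sum_{t=1}^TH_t\le CG_cT\,(\ell^2\Rate+h^2\ell).
\]
If $h\le n^{-1/2}$, then $\mathbb E[\Reg_T]\le CG_c\ell^2\,T\Rate$.
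\item[(iii)] \emph{I.i.d.\ contexts.} Suppose the contexts are i.i.d.\ with density at least $a$ on $\Xi$, and put $\lambda_t=(\ell^2/N_t)^{2/q}$. With probability at least $1-2/n$, every step with $\dist(\xi_t,\partial\Xi)\ge\sqrt{\lambda_t}$ satisfies
\[
c_t(u_t)-\min_{\M_t}c_t\le G_cH_t\le CG_c(\lambda_t+h^2\ell).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part (i).} Fresh samples are feasible. On $\Omega_\delta$, so are certified actions, by Proposition~\ref{prop:valid}. Apply Lemma~\ref{lem:empty}.

\emph{Part (ii).} Work on $\Omega_{1/n}$ and put $\bar\lambda=\ell^2\lambda_*+5\eps_0/r_0^2$. Apply Proposition~\ref{prop:count} at the scales $2^i\bar\lambda$, noting that $\Tl=\emptyset$ for $\lambda\ge1$. Since $q\ge3$,
\[
\sum_tD_t\le T\bar\lambda+\sum_{i\ge0}2^{i+1}\bar\lambda\cdot C\ell^2T\,(2^i\ell^2)^{-q/2}\le CT\bar\lambda .
\]
Next fix $t$ and put $\lambda=D_t/2$. If $\lambda$ is not resolvable, then $D_t\le C\eps_0$. If it is, then $t\in\Tl$, so $k_\lambda\ge1$ and $D_t\le C(\ell/N)^{2/q_0}$. Taking the better of the two bounds gives $\sum_tD_t\le CT(\ell^2\Rate+\eps_0)$. Now use~\eqref{eq:reduce} and $1/n\le\Rate$. The complement of $\Omega_{1/n}$ adds at most $2G_cT/n$ to the expectation.

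\emph{Part (iii).} Work on $\Omega_{1/n}$, fix such a step $t$, and put $\lambda=D_t/2$. We may assume that $\lambda$ is resolvable and $\lambda\ge\lambda_t$, since otherwise $D_t\le C(\lambda_t+\eps_0)$. For a small constant $c_0\in(0,1)$, the half-ball
\[
\{\xi_t+\Delta:\ \|\Delta\|\le c_0\sqrt{\lambda_t},\ \ip{w}{\Delta}\le0\}
\]
lies in $\Xi$, and each $\xi_s$ in it with $s\le t$ is counted in Lemma~\ref{lem:geom}(a). The half-ball contains a dyadic cube of side at least $\sqrt{\lambda_t}/C\ge n^{-1/2}/C$.

There are at most $Cn^{d/2}$ dyadic cubes $I\subseteq\Xi$ with side at least $n^{-1/2}/C$. By the Chernoff bound and a union bound, with probability at least $1-1/n$ each such cube contains at least $at\,\mathrm{vol}(I)/2-C\ell$ of $\xi_1,\dots,\xi_t$, for all $t$ simultaneously. Using $k_\lambda\ge1$, we obtain
\[
t\lambda_t^{d/2}\le C(k_\lambda+\ell)\le\frac{C\ell^2}{N\lambda^{q_0/2}} .
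\]
Since $\ell^2/N_t=\lambda_t^{q/2}$, this gives $\lambda\le C\lambda_t$. Conclude with~\eqref{eq:reduce} and $\lambda_t\ge1/n$.
\end{proof}

\begin{remark}[Use as a filter for PPC]
For $\gamma=1$ and $\delta=0$, the bandwidth $h\asymp n^{-1/(m+d+4)}$ of~\cite{li2026} already gives average set error $O(\ell^2n^{-2/(m+d+4)})$. Taking $c_t(u)=\|u-u_{\mathrm{ppc}}\|$ turns Algorithm~\ref{alg} into a safety filter for the PPC candidate $u_{\mathrm{ppc}}$, whatever its stiffness or initialization. The output is feasible and satisfies $\|u_t-u_{\mathrm{ppc}}\|\le\dist(u_{\mathrm{ppc}},\M_t)+H_t$.
\end{remark}

\begin{remark}[Why the control law must change]\label{rem:ppc}
Under the hypotheses of~\eqref{eq:li}, the PPC equilibrium lies in a ball that is centered at the learned mode and contained in $\M_t$~\cite[Proposition~2 and proof of Lemma~4]{li2026}. Take $\M_t=\{u\in\R^2:u_1^2+4u_2^2\le1\}$, a density proportional to $1-u_1^2-4u_2^2$, and $c(u)=-u_1$. The ball has radius at most $1/2$, and its center tends to $0$ as the KDE converges uniformly. The equilibrium therefore has excess cost at least $1/2-o(1)$.
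\end{remark}

\subsection{The Price of Confidence}

The regret bound is optimal up to logarithms. In the hard instance the contexts sweep across $\Xi$, so the Planner always acts at the edge of its data.

\begin{theorem}[Minimax Lower Bound]\label{thm:lower}
For every $m,d\ge1$ and $\gamma\in[0,1]$ there are $\sigma_0,a_0,c_*>0$ with the following property. Let $\sigma\le\sigma_0$, $a\le a_0$, $N,T\ge1$ and $\delta\in[0,1/16]$. There is an environment in which every $\delta$-safe controller, randomized or not, has
\[
\mathbb E[\Reg_T]\ge\frac{c_*}{4\ell}\,G_cT\Rate .
\]
For $\delta=0$ the factor $\ell$ can be omitted. The conclusion holds even if safety is required only for deterministic contexts, a fixed linear cost, $g\in C^\infty$, and sampling densities proportional to $g_+^\gamma$.
\end{theorem}

\begin{proof}
In this proof the constants depend only on $m,d,\gamma$, and $c_*<1$ is chosen sufficiently small. Put $\eps=c_*\Rate/\ell$ if $\delta>0$ and $\eps=c_*\Rate$ if $\delta=0$. Let $\theta=2\Lambda^{1/(q+1)}\sqrt\eps$. Then $4\eps\le\theta^2\le4c_*(\Lambda/n)^{2/q}\le4c_*$.

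\emph{Step 1: the base environment.} Let $g_0(u)=\chi(1/4-\|u\|^2)$, where $\chi$ is smooth and nondecreasing, equals the identity on $[-1/2,\infty)$, and is constant on $(-\infty,-1]$. At every context the feasible set is the ball $\M^\circ$ of radius $1/2$. The cost is $-G_c\ip{e_1}{u}$, with minimizer $u^\circ=e_1/2$. On $\M^\circ$ the excess cost is $G_c$ times
\begin{equation}\label{eq:gap}
\mathrm{gap}(u)=\tfrac12-\ip{e_1}{u}=g_0(u)+\|u-u^\circ\|^2 .
\end{equation}
Since $|\partial_1g_0|\ge1/2$ within distance $1/4$ of $u^\circ$, every measurable $F\ge0$ and $r\le1/4$ satisfy
\begin{equation}\label{eq:coarea}
\int_{\|u-u^\circ\|\le r}F(g_0(u))\,du\le Cr^{m-1}\int_{-1/2}^{1/4}F(z)\,dz .
\end{equation}

The lattice $(\eps/\theta)\mathbb Z\times(\sqrt\eps\,\mathbb Z)^{d-1}$ has $J\ge\theta\eps^{-(d+1)/2}$ points in $\Xi$. The contexts visit them in order of nondecreasing first coordinate, stay $k=\lceil T/J\rceil$ steps at each, and stop at time $T$. By~\eqref{eq:rate},
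\begin{equation}\label{eq:few}
Nk\,\eps^{q_0/2}\le N\eps^{q_0/2}+n\eps^{q/2}\Lambda^{-1/(q+1)}\le2\eps/\Rate .
\end{equation}

\emph{Step 2: an alternative for each step.} Fix $t$ and put $y^\circ=(u^\circ,\xi_t)$. Let $\psi:\R^{m+d}\to[0,1]$ be smooth, equal to $1$ on the ball of radius $1/2$, and zero outside the open unit ball. For $y=(u,\xi)$ define $g_1(y)=g_0(u)+\varphi(y)$, where
\[
\varphi(y)=\psi\Bigl(\frac{y-y^\circ}{\theta}\Bigr)\Bigl(\|y-y^\circ\|^2+\theta\ip{e_1}{\xi_t-\xi}-\eps\Bigr).
\]
Then $|\varphi|\le3\theta^2$, $\|\nabla\varphi\|\le C\theta$ and $\|\nabla^2\varphi\|\le C$. For small $c_*$, the feasible sets of $g_1$ lie between the balls of radii $1/4$ and $3/4$, and $\|\nabla_ug_j\|\ge1/2$ wherever $|g_j|\le1/16$, for $j=0,1$.

In environment $j$, let the sampling density at step $s$ be $p_{j,s}\propto g_j(\cdot,\xi_s)_+^\gamma$. The normalizing constants are bounded above and away from zero. After $g_0$ and $g_1$ are multiplied by a common small constant, which changes neither the sets nor the densities, both environments satisfy Assumptions~\ref{ass:g} and~\ref{ass:p} for suitable $\sigma_0,a_0$. We continue with the unscaled functions and write $\Pr_0,\Pr_1$ for the two laws.

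If $u\in\M^\circ$ and $\mathrm{gap}(u)<\eps$, then $\|u-u^\circ\|<\theta/2$ by~\eqref{eq:gap}, and so
\begin{equation}\label{eq:unsafe}
g_1(u,\xi_t)=\mathrm{gap}(u)-\eps<0 .
\end{equation}
Every nearly optimal action is thus unsafe in the alternative.

\emph{Step 3: revealing samples are rare.} For $s\le t$ let
\[
\Gamma_s=\{u:\ g_1(u,\xi_s)>0,\ \ g_1(u,\xi_s)\ge g_0(u)/2\},
\]
and let $G$ be the event that $U_{s,i}\in\Gamma_s$ for all $s\le t$ and all $i$.

If $\xi_s\ne\xi_t$, then either the first coordinate of $\xi_s$ is smaller by at least $\eps/\theta$, or it is equal and $\|\xi_s-\xi_t\|^2\ge\eps$. In both cases $\varphi(\cdot,\xi_s)\ge0$, so $\Gamma_s$ has full $p_{0,s}$-measure. If $\xi_s=\xi_t$, a point $u\notin\Gamma_s$ with $g_0(u)>0$ satisfies $\|u-u^\circ\|^2-\eps\le\varphi(u,\xi_t)<-g_0(u)/2$. Hence $\|u-u^\circ\|<\sqrt\eps$ and $g_0(u)<2\eps$. By~\eqref{eq:coarea}, such points have probability at most $C\eps^{q_0/2}$. With~\eqref{eq:few}, this gives $\Pr_0(G^c)\le Cc_*\le1/8$.

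\emph{Step 4: the other samples carry little information.} Let $I_s=\int_{\Gamma_s}p_{0,s}^2/p_{1,s}$. If $\|\xi_s-\xi_t\|\ge\theta$, then $I_s=1$. Otherwise write $f_j=g_j(\cdot,\xi_s)_+^\gamma$ and $Z_j=\int f_j$. On $\Gamma_s$ we have $f_0^2/f_1=2f_0-f_1+(f_0-f_1)^2/f_1$, and off $\Gamma_s$ we have $2f_0-f_1\ge0$. Therefore
\[
I_s\le\frac{Z_1(2Z_0-Z_1)}{Z_0^2}+\frac{Z_1}{Z_0^2}\int_{\Gamma_s}\frac{(f_0-f_1)^2}{f_1}
\le1+C\int_{\Gamma_s}\frac{(f_0-f_1)^2}{f_1}.
\]
The integrand vanishes unless $\|u-u^\circ\|\le\theta$. On $\Gamma_s$ we have $f_0\le2f_1$ and $g_0>-3\theta^2$. So where $g_0\le6\theta^2$, the integrand is at most $f_1\le C\theta^{2\gamma}$. Where $g_0>6\theta^2$, we have $g_1/g_0\in[1/2,3/2]$, and the integrand is at most $C\theta^4g_0^{\gamma-2}\le C\theta^{2+2\gamma}/g_0$, because $\gamma\le1$. By~\eqref{eq:coarea},
\[
I_s\le1+C\theta^{q_0}\ln(1/\theta).
\]
At most $Ck(\theta/\sqrt\eps)^{d+1}$ steps have $\|\xi_s-\xi_t\|<\theta$. Using~\eqref{eq:few} and $(\theta/\sqrt\eps)^{q+1}=2^{q+1}\Lambda$,
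\[
\ln\prod_{s\le t}I_s^N\le CNk\,\eps^{q_0/2}(\theta/\sqrt\eps)^{q+1}\ln(1/\theta)\le C\,\frac{\eps}{\Rate}\,\Lambda\ln(1/\eps).
\]
This is always finite. If $\delta>0$, then $\eps/\Rate=c_*/\ell$ and $\ln(1/\eps)\le2\ell+\ln(1/c_*)$, so it is at most $\Lambda/2$ for small $c_*$.

\emph{Step 5: change of measure.} Let $G'=G\cap\{u_t\in\M^\circ,\ \mathrm{gap}(u_t)<\eps\}$. By~\eqref{eq:unsafe} and safety, $\Pr_1(G')\le\delta$. The event $G'$ depends only on the samples up to time $t$ and on the controller's own randomness, so the Cauchy--Schwarz inequality gives
\[
\Pr\nolimits_0(G')^2\le\Pr\nolimits_1(G')\prod_{s\le t}I_s^N .
\]
The right side is $0$ if $\delta=0$, and at most $\delta e^{\Lambda/2}\le\sqrt\delta\le1/4$ otherwise. Consequently
\[
\Pr\nolimits_0\bigl(u_t\in\M^\circ,\ \mathrm{gap}(u_t)\ge\eps\bigr)\ge1-\tfrac1{16}-\tfrac18-\tfrac12>\tfrac14 .
\]
The base environment does not depend on $t$. Summing over $t$ gives $\mathbb E_0[\Reg_T]\ge G_cT\eps/4$.
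\end{proof}

For $N=1$, the two theorems show that the optimal average excess cost is $\tilde\Theta(T^{-2/q})$ for polynomially small $\delta$, and $\tilde\Theta(T^{-2/(q+1)})$ for $\delta=0$. Between these cases, $\ln(1/\delta)$ enters with exponent $2/(q(q+1))$. This is $q+1$ times smaller than the exponent obtained by the usual substitution of $T/\ln(1/\delta)$ for $T$. By Theorem~\ref{thm:main}(iii), the additional dimension disappears at interior contexts when the contexts are i.i.d.

\subsection{Computational Properties}

For $\delta=0$, the function $\Phi_t(x,\cdot)$ is concave, being a negative log-sum-exp of affine functions. Its gradient is $h^2\hat s_t(x-v)-v$, where $\hat s_t=\nabla\ln\hat p_t$ is the joint score. The barrier~\eqref{eq:envelope} can therefore be evaluated by projected gradient ascent, using only the KDE and its score. The outer search is not efficient in high dimension, since the net $\mathcal N$ has size exponential in $m$. For $\delta>0$, condition (A2) also involves $(Cn)^{m+d+1}$ test sets. The optimality proved here is statistical.

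\section{Conclusion}

An envelope of the log-KDE gives exact feasibility without the curvature, warm-start and drift hypotheses of~\eqref{eq:li}. It also gives vanishing average regret against the true constrained optimum for arbitrary adaptive contexts (Theorem~\ref{thm:main}). Theorem~\ref{thm:lower} shows that the dependence on the horizon, the sample budget and the failure probability is optimal to within a factor $O(\ln^3n)$.

\textbf{Scope.} The results assume that the context determines the feasible set, that this set is nonempty with a smooth boundary, and that a valid $\sigma$ is known, together with $a$ and $\gamma$ when $\delta>0$. We leave open the optimal rates for sets with corners, the exact logarithmic factors, and an efficient controller for $\delta>0$.

\end{document}
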